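# Level set estimation for tournament and crowdsourcing problems without bi-isotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe noisy entries of an $n\times d$ matrix $M$ of success probabilities, each entry $\lambda_0$ times on average, and we want to separate the entries above $p+h$ from those below $p-h$. Graf, Carpentier and Verzelen solved this problem in polynomial time with $(n\vee d)/(\lambda_0h^2)$ errors, up to logarithmic factors, when $M$ is bi-isotonic up to permutations of its rows and columns. We show that monotonicity is not needed. The same rate is attained in polynomial time as soon as three level sets near $p$ are nested, possibly along different orders. This covers the isotonic model, in which only the experts are ordered, and there it improves the known guarantees by a polynomial factor. In the bi-isotonic model, the factors $\log^{5/2}$ for ranking and $\log^{7/2}$ for classification both become $\log^2$. The algorithm is a topological sort made tolerant to noise by a spectral barrier.

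## 1 Introduction

Many ranking problems are described by an unknown matrix $M\in[0,1]^{n\times d}$. In crowdsourcing, $M_{ij}$ is the chance that expert $i$ gets question $j$ right. In a tournament, $n=d$ and $M_{ij}$ is the chance that player $i$ wins against player $j$. In both cases the data are noisy values of a few entries.

Classical models for $M$, such as those of Bradley and Terry [2] and noisy sorting [3, 12], are parametric. Much recent work uses shape constraints instead. The *bi-isotonic* model [11] assumes that both the experts and the questions can be ordered. It contains the strongly stochastically transitive tournaments [15]. The larger *isotonic* model [7, 14] orders the experts only, so that two experts may disagree on which of two questions is harder. See [4] for a survey.

These models have mostly been studied under the squared Frobenius loss. Take $n=d$ and one observation per entry on average, and ignore logarithms. In the bi-isotonic model the optimal error is $n$, while the efficient methods of [10, 14] reach $n^{7/6}$. In the isotonic model the optimal errors are $n^{7/6}$ for ranking and $n^{4/3}$ for reconstructing $M$ [14].

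### 1.1 Localizing large entries with less structure

Graf, Carpentier and Verzelen [8] proposed another target. Given a threshold $p$ and a tolerance $h$, one must tell the entries $M_{ij}\ge p+h$ from the entries $M_{ij}\le p-h$, and the loss is the number of mistakes. For bi-isotonic matrices they attain the minimax rate $(n\vee d)/(\lambda_0h^2)$ in polynomial time, up to logarithms, where $\lambda_0$ is the mean number of observations per entry.

Their algorithm uses monotonicity in both directions. It groups questions by their column sums, and it compares experts by their row sums over these groups. In the isotonic model, column sums need not reveal which questions are informative. Without monotonicity, row sums can be misleading too. Two questions arise.

(a) Is the same rate attainable in polynomial time in the isotonic model, although the optimal Frobenius rates there are polynomially slower?

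(b) Is any monotonicity needed?

### 1.2 Our contribution

The answer to (a) is yes and the answer to (b) is no. Call a set of entries a *staircase* if its rows are nested. We only require that the level sets of $M$ near $p-h$, $p$ and $p+h$ be approximated by three staircases. The entries are otherwise arbitrary, and no gap around $p$ is assumed.

The table compares the guarantees for $n=d$, $\lambda_0=1$ and bounded noise. A common factor $h^{-2}$ is omitted.

| Model | Source | Ranking loss | Classification loss |
|---|---|---|---|
| bi-isotonic | [8] | $n\log^{5/2}n$ | $n\log^{7/2}n$ |
| isotonic | Frobenius bounds of [14] | $n^{7/6}\,\mathrm{polylog}\,n$ | $n^{4/3}\,\mathrm{polylog}\,n$ |
| bi-isotonic or isotonic | Theorem 3.2 | $n\log^2n$ | $n\log^2n$ |
| three staircases | Theorem 3.2 | not defined | $n\log^2n$ |

Our bounds hold for every $\lambda_0>0$. We also show that one staircase is not enough: if only the level set at $p$ is nested, every estimator can be forced to make order $n^{3/2}$ mistakes.

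Like the procedures of [8, 10, 13], ours builds a sorting tree, but it splits a node differently. It sorts experts and questions together, by repeatedly removing an item that could come first, as in topological sorting [9]. The discrepancy that an item is allowed is set by the barrier of Batson, Spielman and Srivastava [1], which was applied to random vectors in [16]. To use the same data at all depths of the tree, we adapt the reusable holdout of Dwork et al. [6].

### 1.3 Organization and notation

Section 2 sets up the model and the losses. Section 3 states the results, Section 4 describes the algorithm, and Section 5 gives extensions and limitations. The proofs are in the appendix.

We put $[n]=\{1,\dots,n\}$, $m=n+d$ and $\bar\sigma=\sigma\vee1$, where $\sigma$ is the noise level. We abbreviate $\{(i,j):M_{ij}\ge t\}$ to $\{M\ge t\}$. Inequalities between vectors or matrices are entrywise, except for the positive definite order $\prec$. The operator norm is $\|\cdot\|_{\rm op}$. The letters $c,c'$ denote positive universal constants.

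## 2 Preliminaries

### 2.1 Problem formulation

We use the Poisson observation model of [8]. Independently for each $(i,j)$, we receive a $\mathrm{Poi}(\lambda_0)$ number of i.i.d. observations $Y$ with mean $M_{ij}$, satisfying $\mathbb E e^{t(Y-M_{ij})}\le e^{\sigma^2t^2/2}$ for all real $t$.

We write $M\in\mathbb C_{\rm Iso}$ if, for some permutation $\pi$, the entry $M_{\pi^{-1}(k)j}$ is non-increasing in $k$ for every $j$. We write $M\in\mathbb C_{\rm Biso}$ if, in addition, for some permutation $\eta$, the entry $M_{i\eta^{-1}(l)}$ is non-increasing in $l$ for every $i$.

A set $S\subseteq[n]\times[d]$ is a **staircase** if its sections $\{j:(i,j)\in S\}$, $i\in[n]$, are totally ordered by inclusion. The complement of a staircase is a staircase, and so is its intersection with a product set.

Let $V$ be the disjoint union of the experts and the questions. We call its $m$ elements *items*. The staircases are exactly the sets
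$$\{(i,j):\ i\text{ precedes }j\}\tag{1}$$
obtained from total orders on $V$. To build the order from $S$, list the experts by decreasing section. Then insert each question just after the last expert whose section contains it, or at the start if there is none.

We say that $M$ is **$(p,\varepsilon)$-nested** if there is a staircase $S_0$ such that
$$M\ge p-\varepsilon\ \text{ on }S_0,\qquad M\le p+\varepsilon\ \text{ outside }S_0 .$$
The class $\mathbb C_{\rm Nest}(p,h)$ consists of the $(p,h/4)$-nested matrices for which there are also staircases $S_+$ and $S_-$ with
$$\{M\ge p+h\}\subseteq S_+\subseteq\{M\ge p+h/2\},\qquad \{M\le p-h\}\subseteq S_-\subseteq\{M\le p-h/2\}.$$
The three staircases may order the experts, and the questions, in three different ways.

All level sets of an isotonic matrix are staircases, so
$$\mathbb C_{\rm Biso}\subseteq\mathbb C_{\rm Iso}\subseteq\mathbb C_{\rm Nest}(p,h).$$
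The last class also contains every $M$ whose entries are within $h/4$ of those of some $M'\in\mathbb C_{\rm Iso}$. To see this, use the level sets of $M'$ at $p$ and $p\pm3h/4$.

An estimator of the level set is a set $\hat S\subseteq[n]\times[d]$. Its classification loss, denoted $L_{0,1,\texttt{NA}}$ in [8], is
$$L_{p,h}(\hat S)=|\{M\ge p+h\}\setminus\hat S|+|\{M\le p-h\}\cap\hat S| .$$

### 2.2 Permutation loss and reduction

Say that two numbers *conflict* if one is at least $p+h$ and the other is at most $p-h$. The ranking losses of [8] are
$$\mathcal L_{p,h}(\hat\pi,\hat\eta)=\big|\{(k,l):\ M_{\pi^{-1}(k)\eta^{-1}(l)}\text{ and }M_{\hat\pi^{-1}(k)\hat\eta^{-1}(l)}\text{ conflict}\}\big|,$$
$$\mathcal R_{p,h}(\hat\pi)=\big|\{(k,j):\ M_{\pi^{-1}(k)j}\text{ and }M_{\hat\pi^{-1}(k)j}\text{ conflict}\}\big| .$$
The first is defined on $\mathbb C_{\rm Biso}$. The second makes sense on all of $\mathbb C_{\rm Iso}$.

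Our algorithm returns a total order on $V$, from which we read off three estimators:

- $\hat S$ is the staircase (1);
- $\hat\pi$ ranks the experts in this order;
- $\hat\eta$ ranks the questions in the reverse order.

For such estimators, ranking reduces to classification.

**Lemma 2.1.** *For any total order on $V$ and any $h>0$, we have $\mathcal R_{p,h}(\hat\pi)\le2L_{p,h}(\hat S)$ if $M\in\mathbb C_{\rm Iso}$, and $\mathcal L_{p,h}(\hat\pi,\hat\eta)\le2L_{p,h}(\hat S)$ if $M\in\mathbb C_{\rm Biso}$.*

## 3 Main results

### 3.1 Minimax lower bounds

Our benchmark is Theorem 3.1 of [8]. Suppose that the noise is $\mathcal N(0,\sigma^2)$, $0<h<p\wedge(1-p)$, $n\vee d\ge2$ and $\lambda_0h^2\le c\sigma^2$. Then the minimax risks over $\mathbb C_{\rm Biso}$ for $L_{p,h}$ and for $\mathcal L_{p,h}$ are at least
$$c'\Big(\frac{\sigma^2(n\vee d)}{\lambda_0h^2}\wedge nd\Big).\tag{2}$$
The bound for $L_{p,h}$ carries over to our larger classes. If the staircases $S_\pm$ are dropped from the assumptions, the problem becomes polynomially harder.

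**Proposition 3.1.** *Consider Bernoulli observations with $h\le1/2$, $\lambda_0\le1$ and $\lambda_0h^2d\ge1$. For every estimator $\hat S$ there is a $(1/2,0)$-nested matrix $M$ such that*
$$\mathbb E\,L_{1/2,h}(\hat S)\ge c\,\frac{n\sqrt d}{h\sqrt{\lambda_0}} .$$

### 3.2 Permutation and level set estimation

Section 4 defines a polynomial-time algorithm, `PeelSort`. Besides the data, $\sigma$ and $\lambda_0$, it takes a threshold $p\in[0,1]$, a slack $\varepsilon\in[0,1]$ and an error probability $\delta\in(0,1)$. Put
$$\rho(h)=(\sigma^2\vee1)\,\log(m)\log(m/\delta)\,\frac{n\vee d}{\lambda_0h^2}.$$

**Theorem 3.2.** *There is a universal constant $c$ such that the following holds for all $n,d\ge1$, $\sigma>0$, $\lambda_0>0$, $p\in[0,1]$ and $\delta\in(0,1)$.*

*(i) Let $h\in(0,1]$ and $M\in\mathbb C_{\rm Nest}(p,h)$, and run `PeelSort` with $\varepsilon=h/4$. With probability at least $1-\delta$,*
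$$L_{p,h}(\hat S)\le c\rho(h).$$

*(ii) Let $M\in\mathbb C_{\rm Iso}$, and run `PeelSort` with $\varepsilon=0$. With probability at least $1-\delta$, simultaneously for all $h\in(0,1]$,*
$$L_{p,h}(\hat S)\vee\mathcal R_{p,h}(\hat\pi)\le c\rho(h).$$
*If $M\in\mathbb C_{\rm Biso}$, then also $\mathcal L_{p,h}(\hat\pi,\hat\eta)\le c\rho(h)$ on the same event.*

All the losses are at most $nd$. Hence, when $\lambda_0h^2\le m$, the choice $\delta=m^{-2}$ bounds their expectations by
$$\Big(c'(\sigma^2\vee1)\log^2(n+d)\,\frac{n\vee d}{\lambda_0h^2}\Big)\wedge nd .$$
For $\sigma$ bounded away from zero, this matches (2) up to $\log^2(n+d)$. Theorem 3.2 of [8] has $\log^{5/2}$ in place of $\log^2$, and the classification theorem of [8] has $\log^{7/2}$. Both assume $M\in\mathbb C_{\rm Biso}$ and $\lambda_0\le\log(nd)$.

Theorem 3.2 follows from a stronger statement, which assumes only the middle staircase. It says that the estimator is accurate on every staircase that stays away from the threshold.

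**Theorem 3.3.** *Let $M$ be $(p,\varepsilon)$-nested. With probability at least $1-\delta$, the output of `PeelSort` satisfies, for every $\gamma\in(0,1]$ and every staircase $T$,*
$$M\ge p+\varepsilon+\gamma\ \text{ on }T\quad\Longrightarrow\quad|T\setminus\hat S|\le c\rho(\gamma),$$
$$M\le p-\varepsilon-\gamma\ \text{ on }T\quad\Longrightarrow\quad|T\cap\hat S|\le c\rho(\gamma).$$

## 4 Description of the ranking algorithm

### 4.1 Intuition behind `PeelSort`

Take $\varepsilon=0$ and $\sigma\le 1$ for this discussion. Let expert $i$ score $M_{ij}-p$ against question $j$, and let question $j$ score $p-M_{ij}$ against expert $i$. Nestedness means that $V$ has an order in which each item has a nonnegative score against all later items. Without noise, we would find such an order by repeatedly removing an item with no negative score against the remaining ones.

With noise, we must let an item correct its observed scores. The corrections have to be as large as the noise, since otherwise the true first item would be rejected. The danger is that many wrong items use similar corrections to get ahead of the same group of items.

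We therefore confine the correction to an ellipsoid $\{w:w^\top\Sigma w\le v\}$, where $v\asymp1/\lambda_0$ and $\operatorname{tr}\Sigma\le1$. The ellipsoid narrows in the directions where earlier corrections have accumulated. An independent noise vector fits in any such ellipsoid up to a small remainder, so the true first item is always accepted. On the other hand, over a block of $q$ items the corrections have operator norm $O(\sqrt{vq})$.

Stop when half of the block has been removed. A wrongly ordered rectangle between the two halves, with scores below $-h$, then has area $O(vq/h^2)$. A wrongly ordered staircase is larger by at most a logarithmic factor. Recursing on both halves costs a second logarithm.

Fresh data at each depth would cost a third logarithm. To avoid it, each item gets two *working* samples and one *holdout* sample. When its current working sample disagrees with the holdout, the item switches to the other working sample and its allowance for the remainder doubles. We will prove that the average allowance stays bounded.

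### 4.2 Definition of the estimators and preliminaries

**Subsampling.** Assign each observation independently and uniformly to one of six subsamples, numbered $0$ to $5$. Each has intensity $\lambda=\lambda_0/6$. For $x\in V$ and $b\in\{0,1,2\}$, define $B_x^b\in\mathbb R^V$ as follows. For an expert $i$ and a question $j$,
$$B_i^b(j)=\frac1\lambda\sum\frac{Y-p+\varepsilon}{2\bar\sigma},\qquad B_j^b(i)=\frac1\lambda\sum\frac{p+\varepsilon-Y}{2\bar\sigma}.\tag{3}$$
The first sum runs over the observations of $(i,j)$ in subsample $b$, and the second over those in subsample $b+3$. If $x$ and $y$ are both experts or both questions, put $B_x^b(y)=0$. By Poisson thinning, the $3m$ vectors $B_x^b$ are independent and have independent coordinates.

**Allowed corrections.** Set
$$v=2^{16}/\lambda,\qquad \ell=8\log(2m/\delta).$$
We use Huber's function
$$\psi(t)=\max_{|a|\le1}(2at-a^2),$$
which equals $t^2$ for $|t|\le1$ and $2|t|-1$ otherwise. It is even and convex, and $\psi(\alpha t)\le\alpha^2\psi(t)$ for $\alpha\ge1$. For a vector or matrix $e$, let $\Psi(e)$ be the sum of $\psi$ over its entries.

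For $U\subseteq V$, a matrix $\Sigma\succ0$ indexed by $U$, and $k>0$, define the symmetric convex set
$$\mathcal K(\Sigma,k)=\{w+e:\ w,e\in\mathbb R^U,\ w^\top\Sigma w\le v,\ \Psi(e)\le vk\}.$$
When we work inside $U$, vectors of $\mathbb R^V$ are restricted to $U$.

### 4.3 The sorting tree

Each item $x$ has a counter $N_x$, which starts at $0$ and is never reset. Its *working vector* $B_x$ is $B_x^1$ when $N_x$ is even and $B_x^2$ when $N_x$ is odd. Its *holdout* is $B_x^0$. The items carry fixed, arbitrary labels.

`PeelSort` starts from the ordered partition with the single block $V$. In each *round*, it replaces every block $U$ with at least two items by the ordered pair `Bisect`$(U)$. After $\lceil\log_2m\rceil$ rounds all blocks are singletons, and they form the output order.

> **`Bisect`$(U)$.** Put $q=|U|$, $U'=U$ and $C=0\in\mathbb R^{U\times U}$. For $t=1,\dots,\lfloor q/2\rfloor$, do the following.
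>
> 1. *Barrier.* Set $G=((q+t)I-C)^{-1}$ and $\Sigma=\frac12\big(G+G^2/\operatorname{tr}G^2\big)$.
> 2. *Check.* For each $x\in U'$: while $B_x-B_x^0\notin2\mathcal K(\Sigma,2^{N_x}\ell)$, increase $N_x$ by one. Each increase switches the working vector.
> 3. *Select.* Call $x\in U'$ *admissible* if there are $w_x,e_x\in\mathbb R^U$ with
> $$B_x\ge3(w_x+e_x)\ \text{ on }U',\qquad w_x^\top\Sigma w_x\le v,\qquad\Psi(e_x)\le v2^{N_x}\ell.\tag{4}$$
> Take the admissible item $x$ with the smallest label. Choose $(w_x,e_x)$ by a fixed measurable rule that depends only on the system (4). If no item is admissible, abort.
> 4. *Update.* Remove $x$ from $U'$ and add $w_xw_x^\top/(2v)$ to $C$.
>
> Return $(U\setminus U',\,U')$.

If a call aborts, `PeelSort` outputs an arbitrary order. Lemma B.1 shows that $G$ is always well defined.

**Computational complexity.** The tests in lines 2 and 3 are second-order cone programs with $O(m)$ variables. There are $O(m^2)$ of them, plus one for each increase of a counter. The counter $N_x$ stops increasing once $v2^{N_x}\ell\ge\max_b\|B^b_x-B^0_x\|^2$. The running time is therefore polynomial. Exact solutions are not needed: a deterministic solver that is accurate up to a constant dilation of $\mathcal K$, with the factor $3$ in (4) enlarged accordingly, changes only the constants below.

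## 5 Extensions and discussion

### 5.1 Unknown non-uniform sampling

Suppose that entry $(i,j)$ is sampled with an unknown intensity $\lambda_{ij}\in[\alpha\lambda_0,\lambda_0]$, which may depend on $M$. This amounts to multiplying each summand in (3) by an independent Bernoulli variable with mean $\lambda_{ij}/\lambda_0$. The signs of the means are unchanged, the margins shrink by at most a factor $\alpha$, and the moment bounds (6) below still hold. Theorems 3.2 and 3.3 therefore hold for the same algorithm, with $\rho$ replaced by $\rho/\alpha^2$.

### 5.2 Small Gaussian noise

Let $M\in\mathbb C_{\rm Iso}$ and let the noise be $\mathcal N(0,\sigma^2)$. Replace each observation $Y$ by $\mathbf 1\{Y\ge p\}$. The new mean matrix is $\Phi((M-p)/\sigma)$, where $\Phi$ is the standard normal distribution function, and it is monotone along the same orders as $M$. The threshold becomes $1/2$, and the tolerance becomes $\Phi(h/\sigma)-1/2\ge\frac13\min(h/\sigma,1)$. Thus Theorem 3.2(ii) holds with $\sigma^2\vee h^2$ in place of $\sigma^2\vee1$. This agrees with the dependence on $\sigma$ in (2) for all $\sigma\ge h$.

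### 5.3 Limitations

We do not determine whether efficient procedures must lose a logarithmic factor over $\mathbb C_{\rm Iso}$ or $\mathbb C_{\rm Nest}(p,h)$. Our ranking adapts to $h$ but is built for one threshold $p$, whereas [8] also gives, for bi-isotonic matrices, a single ranking that serves all thresholds. Finally, `PeelSort` is slower than the algorithm of [8].

## Appendix A. Reduction to staircases

**Proof of Lemma 2.1.** Let $M\in\mathbb C_{\rm Biso}$, and put $H_+=\{M\ge p+h\}$ and $H_-=\{M\le p-h\}$. Write $H_\pm^*$ for their images under $(\pi,\eta)$ and $\hat H_\pm$ for their images under $(\hat\pi,\hat\eta)$. Let $D$ be the image of $\hat S$ under $(\hat\pi,\hat\eta)$.

The rows of $H_+^*$, and those of $D$, are initial segments of non-increasing length. Let $a_i$ and $b_i$ be the sizes of the sections of $H_+$ and $\hat S$, and let $a_{(k)}$ and $b_{(k)}$ be their decreasing rearrangements. The sorted matching minimizes a convex function of the differences, so
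$$|H_+^*\setminus D|=\sum_k(a_{(k)}-b_{(k)})_+\le\sum_i(a_i-b_i)_+\le|H_+\setminus\hat S| .$$
The same argument, applied to $\hat S$ and the complement of $H_-$, gives $|H_-^*\cap D|\le|H_-\cap\hat S|$. Hence
$$\begin{aligned}\mathcal L_{p,h}(\hat\pi,\hat\eta)&=|H_+^*\cap\hat H_-|+|H_-^*\cap\hat H_+|\\&\le|H_+^*\setminus D|+|\hat H_-\cap D|+|H_-^*\cap D|+|\hat H_+\setminus D|\le2L_{p,h}(\hat S).\end{aligned}$$
For $M\in\mathbb C_{\rm Iso}$, apply this bound to each column, viewed as an $n\times1$ bi-isotonic matrix, and sum over the columns. ∎

**Proof of Theorem 3.2.** For (i), apply Theorem 3.3 to $S_+$ and $S_-$ with $\varepsilon=\gamma=h/4$. For (ii), $M$ is $(p,0)$-nested and the sets $H_\pm$ are staircases for every $h$. Apply Theorem 3.3 to them with $\gamma=h$, and then use Lemma 2.1. ∎

## Appendix B. General analysis of `PeelSort` (proof of Theorem 3.3)

Write $B_x^b=A_x+W_x^b$, where $A_x=\mathbb EB_x^b$. Let $A$ be the $V\times V$ matrix with rows $A_x$. For an expert $i$ and a question $j$,
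$$A_{ij}=\frac{M_{ij}-p+\varepsilon}{2\bar\sigma},\qquad A_{ji}=\frac{p+\varepsilon-M_{ij}}{2\bar\sigma},$$
and all other entries vanish. Fix an order on $V$ that represents $S_0$ as in (1), and call it the *true order*. Then
$$A_{xy}\ge0\quad\text{whenever $x=y$ or $x$ precedes $y$ in the true order.}\tag{5}$$

### B.1 The barrier and the noise

We use two lemmas, both proved in Appendix C. The first is a version of the upper barrier argument of [1].

**Lemma B.1.** *Let $C_0=0\in\mathbb R^{q\times q}$. For $1\le t\le q$, put*
$$G_t=((q+t)I-C_{t-1})^{-1},\qquad\Sigma_t=\tfrac12\big(G_t+G_t^2/\operatorname{tr}G_t^2\big),\qquad C_t=C_{t-1}+\frac{w_tw_t^\top}{2v},$$
*where $w_t$ is any vector with $w_t^\top\Sigma_tw_t\le v$. Then $G_t$ is well defined, $\Sigma_t\succ0$ and $\operatorname{tr}\Sigma_t\le1$. The matrix with rows $w_1,\dots,w_t$ has operator norm at most $2\sqrt{vq}$.*

**Lemma B.2.** *Fix $x\in V$, $b\in\{0,1,2\}$, $U\subseteq V$, $k>0$, and a matrix $\Sigma\succ0$ indexed by $U$ with $\operatorname{tr}\Sigma\le1$. Then*
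$$\mathbb P\big(W_x^b\notin\mathcal K(\Sigma,k)\big)\le2e^{-k}.$$

Together they control the noise in every possible block.

**Lemma B.3.** *On an event $\xi_1$ of probability at least $1-\delta/4$, the following holds for every $U\subseteq V$ and every map $b:U\to\{1,2\}$. The matrix $(W_x^{b(x)}(y))_{x,y\in U}$ can be written as $Z'+E'$, with*
$$\|Z'\|_{\rm op}\le2\sqrt{v|U|},\qquad\Psi(E')\le v\ell|U| .$$

*Proof.* Fix $U$ and $b$, and put $q=|U|$. We go through the rows in label order and run the recursion of Lemma B.1. At step $t$, let $k_t$ be the least positive integer such that the current row lies in $\mathcal K(\Sigma_t,k_t)$. Decompose the row as $w_t+e_t$ accordingly, and use $w_t$ in the recursion. The resulting matrices satisfy $\|Z'\|_{\rm op}\le2\sqrt{vq}$ and $\Psi(E')\le v\sum_tk_t$.

The matrix $\Sigma_t$ depends only on earlier rows. By Lemma B.2,
$$\mathbb E\big[e^{k_t/2}\mid\text{earlier rows}\big]\le\sum_{k\ge1}e^{k/2}\,2e^{-(k-1)}<9 .$$
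Thus $\mathbb P(\sum_tk_t>q\ell)\le(9e^{-\ell/2})^q$. There are at most $(2m)^q$ pairs $(U,b)$ with $|U|=q$, and $\sum_{q\ge1}(18me^{-\ell/2})^q\le\delta/4$. ∎

### B.2 Validity of the holdout

A *date* is a pair $(r,t)$, where $r$ is a round and $t$ is a step of `Bisect`. There are at most $m^2$ dates, and we order them lexicographically. A *check* is one evaluation of the condition in line 2. The next proof is a description length argument in the style of [6].

**Lemma B.4.** *On an event $\xi_2$ of probability at least $1-\delta/4$, we have $W_x^0\in\mathcal K(\Sigma,2^{N_x}\ell)$ at every check of every item $x$, for the current values of $\Sigma$ and $N_x$.*

*Proof.* Fix $x$, an integer $s\ge0$, and dates $\tau_1\le\dots\le\tau_{s+1}$. Consider a modified algorithm that never checks $x$, and instead increases $N_x$ at the dates $\tau_1,\dots,\tau_s$. It never reads $B_x^0$. So the block that contains $x$ at date $\tau_{s+1}$, and its matrix $\Sigma$, are independent of $W_x^0$. By Lemmas B.1 and B.2, the probability that they are defined and that $W_x^0\notin\mathcal K(\Sigma,2^s\ell)$ is at most $2e^{-2^s\ell}$.

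Suppose that the actual algorithm checks $x$ at date $\tau_{s+1}$ with $N_x=s$, after increases at $\tau_1,\dots,\tau_s$. Then the actual and modified runs coincide up to this check. Since $2^s\ge s+1$, a union bound shows that the conclusion fails with probability at most
$$m\sum_{s\ge0}m^{2(s+1)}\,2e^{-(s+1)\ell}\le4m^3e^{-\ell}\le\delta/4 .\qquad∎$$

The sets $\mathcal K$ are convex and symmetric, and $B_x^b-B_x^0=W_x^b-W_x^0$. Two consequences follow on $\xi_2$.

**(P1)** When $N_x$ increases from $s$ to $s+1$, the noise of the working vector being abandoned lies outside $\mathcal K(\Sigma,2^s\ell)$. Otherwise the difference with the holdout would lie in $2\mathcal K(\Sigma,2^s\ell)$.

**(P2)** The algorithm does not abort. Indeed, after line 2, every $x\in U'$ satisfies $B_x-A_x\in3\mathcal K(\Sigma,2^{N_x}\ell)$. If $x$ is the first item of $U'$ in the true order, then $B_x\ge B_x-A_x$ on $U'$ by (5). So $x$ is admissible.

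### B.3 The total allowance

The working vectors influence the tree, so Lemma B.2 does not apply to them directly. We use instead that the vector abandoned by an item at its last switch is never read again.

**Lemma B.5.** *The probability that $\xi_2$ holds and that the final counters satisfy $\sum_{x\in V}2^{N_x}>2m$ is at most $\delta/4$.*

*Proof.* The *record* of a completed run consists of the output order and, for each $x$, the list of dates at which $N_x$ increased, with multiplicity. The output order determines the blocks of all rounds.

Fix a possible record, and let $s_x$ be the length of the list of $x$. Put $X=\{x:s_x\ge1\}$. For $x\in X$, let $(r_x,t_x)$ be the last date in its list. Let $B_x^\dagger$ be the one among $B_x^1,B_x^2$ that is the working vector when $N_x=s_x-1$.

*Replays.* For each block $U$ that the record bisects in round $r$, define its *replay* as `Bisect`$(U)$ with two changes.

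- Line 2 is omitted, and the counters follow the record.
- An item $x\in X$ with $r_x=r$ is not considered for selection at the steps $t<t_x$. It still belongs to $U'$.

A replay of round $r$ does not read $B_y^\dagger$ for any $y\in X$ with $r_y\le r$. Indeed, if $r_y<r$, this vector has already been abandoned for good. If $r_y=r$, the item $y$ is ignored until this happens.

For $x\in X$, consider the replay of the block that contains $x$ in round $r_x$. Let $\mathcal E_x$ be the event that it reaches step $t_x$ and that its matrix $\Sigma$ at this step satisfies
$$B_x^\dagger-A_x\notin\mathcal K(\Sigma,2^{s_x-1}\ell).$$

Suppose that $\xi_2$ holds and that the actual run produces the fixed record. An item $x\in X$ is checked at date $(r_x,t_x)$, so it was not selected earlier in that round. Ignoring items that were not selected does not change the admissible item of smallest label. By induction on $t$, each replay therefore makes the same selections and corrections as the actual run. By (P1), all the events $\mathcal E_x$ occur.

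*Probability of a record.* Let $\mathcal F_r$ be the $\sigma$-field generated by all the vectors $B^b_y$ except the $B_y^\dagger$ with $y\in X$ and $r_y\le r$. These $\sigma$-fields decrease with $r$. The replays of round $r$ are $\mathcal F_r$-measurable, and so are the events $\mathcal E_x$ with $r_x>r$.

Given $\mathcal F_r$, the events $\mathcal E_x$ with $r_x=r$ are independent. By Lemmas B.1 and B.2, each has conditional probability at most $2\exp(-2^{s_x-1}\ell)$. Conditioning successively on $\mathcal F_1,\mathcal F_2,\dots$ gives
$$\mathbb P\Big(\bigcap_{x\in X}\mathcal E_x\Big)\le\prod_{x\in X}2\exp(-2^{s_x-1}\ell).$$

*Union bound.* If $\sum_{x\in V}2^{s_x}>2m$, then $\sum_{x\in X}2^{s_x}>m$. Since $2^{s-1}\ge2^s/4+s/2$ for integers $s\ge1$, the product above is then at most
$$e^{-m\ell/4}\prod_{x\in X}2e^{-s_x\ell/2}.$$
There are $m!$ output orders, and each item has at most $m^{2s}$ possible lists of length $s$. Summing over all such records gives at most
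$$m!\,e^{-m\ell/4}\Big(1+2\sum_{s\ge1}(m^2e^{-\ell/2})^s\Big)^m\le(2me^{-\ell/4})^m\le\delta/4 .\qquad∎$$

Let $\xi$ be the event that $\xi_1$ and $\xi_2$ hold and that $\sum_x2^{N_x}\le2m$. Then $\mathbb P(\xi)\ge1-\delta$. From now on, $N_x$ denotes the final value of the counter.

### B.4 An error bound for one bisection

**Lemma B.6.** *On $\xi$, whenever the algorithm splits a block $U$ into $(U_1,U_2)$, there are matrices $Z$ and $E$ such that*
$$A\ge Z+E\ \text{ on }U_1\times U_2,\qquad\|Z\|_{\rm op}^2\le64v|U|,\qquad\Psi(E)\le16v\ell\sum_{x\in U}2^{N_x}.$$

*Proof.* For $x\in U_1$, let $B_x^{b(x)}$ be its working vector at the time of its selection. Put $b(x)=1$ on $U_2$. When $x$ is selected we have $U'\supseteq U_2$, so (4) gives
$$A_x\ge3w_x+3e_x-W_x^{b(x)}\quad\text{on }U_2 .$$
Let $Z''$ and $E''$ have rows $w_x$ and $e_x$, for $x\in U_1$. Take $Z'$ and $E'$ from Lemma B.3, and restrict all four matrices to $U_1\times U_2$. Set $Z=3Z''-Z'$ and $E=3E''-E'$.

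Lemmas B.1 and B.3 give $\|Z\|_{\rm op}\le8\sqrt{v|U|}$. By the scaling property and the convexity of $\psi$,
$$\Psi(E)\le16\,\Psi\big(\tfrac34E''-\tfrac14E'\big)\le12\Psi(E'')+4\Psi(E')\le16v\ell\sum_{x\in U}2^{N_x}.\qquad∎$$

The next lemma turns this decomposition into a count. Its proof uses the dyadic rectangles that also underlie [4, Lemma 2.1].

**Lemma B.7.** *Let $T\subseteq[n]\times[d]$ be a staircase, and let $a\in(0,1]$. If $Z+E\le-a$ on $T$, then*
$$|T|\le4a^{-2}\big(\ell\|Z\|_{\rm op}^2+\Psi(E)\big).$$

*Proof.* Number the rows so that the sizes $d_1\ge\dots\ge d_n$ of the sections of $T$ are non-increasing. For each integer $0\le s\le\log_2n$, let $T_s$ be the product of the rows with index in $(2^{s-1},2^s]$ and the section of row $2^s$. These rectangles are disjoint and contained in $T$, and there are at most $1+\log_2n\le\ell$ of them. Their union $T'$ satisfies
$$|T|\le\sum_s2^sd_{2^s}\le2|T'| .$$
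By the Cauchy–Schwarz inequality,
$$-\sum_{T'}Z_{ij}\le\|Z\|_{\rm op}\sum_s\sqrt{|T_s|}\le\|Z\|_{\rm op}\sqrt{\ell|T'|}\le\frac{a|T'|}4+\frac{\ell\|Z\|^2_{\rm op}}a .$$
The definition of $\psi$ gives $\psi(t)\ge a|t|-a^2/4$, so
$$-\sum_{T'}E_{ij}\le\frac{a|T'|}4+\frac{\Psi(E)}a .$$
The two left-hand sides add up to at least $a|T'|$. Hence $|T'|\le2a^{-2}(\ell\|Z\|_{\rm op}^2+\Psi(E))$. ∎

### B.5 Summing over the tree

Work on $\xi$. Let $T$ be a staircase on which $M\le p-\varepsilon-\gamma$, and put $a=\gamma/(2\bar\sigma)$. Then $A_{ij}\le-a$ for all $(i,j)\in T$.

If $(i,j)\in T\cap\hat S$, then $i$ precedes $j$ in the output. So some bisection $(U_1,U_2)$ has $i\in U_1$ and $j\in U_2$. For a given bisection of a block $U$, the set $\{(i,j)\in T:i\in U_1,\ j\in U_2\}$ is a staircase. By Lemmas B.6 and B.7, its size is at most
$$4a^{-2}v\ell\Big(64|U|+16\sum_{x\in U}2^{N_x}\Big).$$
The blocks of one round are disjoint, and $\sum_x2^{N_x}\le2m$. Each round thus contributes at most $384\,a^{-2}v\ell m$, and
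$$|T\cap\hat S|\le384\,\frac{4\bar\sigma^2}{\gamma^2}\,v\ell m\lceil\log_2m\rceil\le c\rho(\gamma).$$

If instead $M\ge p+\varepsilon+\gamma$ on $T$, then $A_{ji}\le-a$ for all $(i,j)\in T$. Each $(i,j)\in T\setminus\hat S$ has $j\in U_1$ and $i\in U_2$ for some bisection. The same argument applies with $Z$ and $E$ transposed. The event $\xi$ depends on neither $T$ nor $\gamma$, so Theorem 3.3 follows. ∎

## Appendix C. Proofs of the intermediary results

### C.1 Proof of Lemma B.1

We show by induction that
$$C_t\prec(q+t)I\qquad\text{and}\qquad\operatorname{tr}((q+t)I-C_t)^{-1}\le1 .$$
This holds for $t=0$. Assume it for $t-1$, and let $\mu_1,\dots,\mu_q>0$ be the eigenvalues of $(q+t-1)I-C_{t-1}$. Then $G=G_t\succ0$, and
$$\operatorname{tr}G+\operatorname{tr}G^2=\sum_i\Big(\frac1{\mu_i+1}+\frac1{(\mu_i+1)^2}\Big)\le\sum_i\frac1{\mu_i}\le1 .$$
In particular, $\Sigma_t\succ0$ and $\operatorname{tr}\Sigma_t\le1$.

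Put $z=w_t/\sqrt{2v}$. The condition on $w_t$ reads
$$z^\top Gz+\frac{z^\top G^2z}{\operatorname{tr}G^2}\le1 .$$
It implies $z^\top Gz<1$, and hence $C_t\prec(q+t)I$. By the Sherman–Morrison formula,
$$\operatorname{tr}((q+t)I-C_t)^{-1}=\operatorname{tr}G+\frac{z^\top G^2z}{1-z^\top Gz}\le\operatorname{tr}G+\operatorname{tr}G^2\le1 .$$
This completes the induction. Finally, $\sum_{s\le t}w_sw_s^\top=2vC_t\prec4vqI$. ∎

### C.2 Proof of Lemma B.2

We use the variational method with Gaussian perturbations, as in [5], followed by convex duality. Let $W$ be the restriction of $W_x^b$ to $U$, and put $\kappa=128$, so that $v=4\kappa^2/\lambda$.

*Moment bounds.* The coordinates of $W$ are independent. Each one is either zero or of the form $\lambda^{-1}\sum_{t\le P}z_t-\mathbb Ez$, where $P\sim\mathrm{Poi}(\lambda)$ and the $z_t$ are i.i.d. copies of a summand $z$ in (3). The variable $z-\mathbb Ez$ is subGaussian with variance proxy $1/4$, and
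$$|\mathbb Ez|\le1,\qquad\mathbb Ee^{3|z|}\le2e^{3+9/8}\le\kappa.\tag{6}$$
For $|a|\le2$ we have $e^{az}-1-az\le a^2e^{3|z|}/2$. For $\beta\in[0,1]$ we have $e^{\beta|z|}-1\le\beta(e^{|z|}-1)$. The compound Poisson formula then gives, for such $a$ and $\beta$,
$$\mathbb Ee^{\lambda aW(y)}\le e^{\kappa\lambda a^2/2},\qquad\mathbb Ee^{\lambda\beta|W(y)|}\le e^{\kappa\lambda\beta}.\tag{7}$$

*A uniform inequality.* Put $\Gamma=k\Sigma$, so that $\operatorname{tr}\Gamma\le k$. For $g\in\mathbb R^U$, let $\nu_g=\mathcal N(g,\Gamma/\lambda)$. Let $\bar u$ denote the vector $u$ with its coordinates clipped to $[-2,2]$, and define
$$F(u)=\lambda\langle\bar u,W\rangle-\kappa\lambda\|u\|^2/2,\qquad\beta_y=1\wedge(\Gamma_{yy}/\lambda).$$
By (7) and Markov's inequality, with probability at least $1-2e^{-k}$ we have both
$$\log\int e^F\,d\nu_0\le k\qquad\text{and}\qquad\lambda\sum_y\beta_y|W(y)|\le\kappa\lambda\sum_y\beta_y+k\le(\kappa+1)k.\tag{8}$$
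Assume (8), and let $\|g\|_\infty\le1$. The Gibbs variational inequality yields
$$\int F\,d\nu_g\le k+\mathrm{KL}(\nu_g\|\nu_0)=k+\lambda g^\top\Gamma^{-1}g/2 .$$

We claim that $|\int\bar u_y\,d\nu_g-g_y|\le\beta_y$. The integral is an odd, non-decreasing and $1$-Lipschitz function of $g_y$. It therefore lies between $0$ and $g_y$, which gives the bound $1$. The bound $\Gamma_{yy}/\lambda$ follows from
$$|\bar u_y-u_y|\le(|u_y-g_y|-1)_+\le(u_y-g_y)^2 .$$
By the claim and (8),
$$\int F\,d\nu_g\ge\lambda\langle g,W\rangle-(\kappa+1)k-\kappa\lambda\|g\|^2/2-\kappa k/2 .$$
Combining the two bounds on $\int F\,d\nu_g$, we obtain, for all $g$ with $\|g\|_\infty\le1$,
$$2\langle g,W\rangle-\kappa\|g\|^2-g^\top\Gamma^{-1}g\le\frac{(3\kappa+4)k}{\lambda}\le\frac{4\kappa k}\lambda.\tag{9}$$

*Duality.* Let $w$ minimize the differentiable, coercive function
$$w\mapsto w^\top\Gamma w+\kappa\Psi\big((W-w)/\kappa\big).$$
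Put $e=W-w$, and let $g$ be $e/\kappa$ with its coordinates clipped to $[-1,1]$. The first-order condition is $\Gamma w=g$. Hence
$$w^\top\Gamma w=2\langle g,w\rangle-g^\top\Gamma^{-1}g,\qquad\kappa\Psi(e/\kappa)=2\langle g,e\rangle-\kappa\|g\|^2 .$$
These two nonnegative quantities add up to the left-hand side of (9). It follows that
$$w^\top\Sigma w\le4\kappa/\lambda\le v,\qquad\Psi(e)\le\kappa^2\Psi(e/\kappa)\le4\kappa^2k/\lambda=vk .$$
Thus $W\in\mathcal K(\Sigma,k)$. ∎

## Appendix D. Proof of the lower bound

We prove Proposition 3.1. Put $\theta=1/(8h\sqrt{\lambda_0d})\le1/8$. Draw independent uniform signs $s_i$ and independent Bernoulli variables $\zeta_{ij}$ with mean $\theta$, and set
$$M_{ij}=\tfrac12+hs_i\zeta_{ij}.$$
This matrix is $(1/2,0)$-nested, with $S_0=\{i:s_i=1\}\times[d]$.

Fix $(i,j)$. Let $P_\pm$ be the law, given $s_i=\pm1$, of the observations in row $i$ outside column $j$. Let $P_0$ be their law when the row is constant and equal to $1/2$.

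For one entry, the likelihood ratio with respect to $P_0$ is $1-\theta+\theta\Lambda$, where $\Lambda$ is the likelihood ratio of the mean $1/2\pm h$ against the mean $1/2$. A single observation has second moment $1+4h^2$ for this ratio. Averaging over the Poisson number of observations gives $\mathbb E_0\Lambda^2=e^{4\lambda_0h^2}$. Since $4\lambda_0h^2\le1$,
$$1+\chi^2(P_\pm\|P_0)=\big(1+\theta^2(e^{4\lambda_0h^2}-1)\big)^{d-1}\le e^{8\theta^2\lambda_0h^2d}=e^{1/8}\le\tfrac54 .$$
Thus $\mathrm{TV}(P_\pm,P_0)\le1/4$ and $\mathrm{TV}(P_+,P_-)\le1/2$. The other rows carry no information about $s_i$. Any guess of $s_i$ based on the entries other than $(i,j)$ is therefore wrong with probability at least $1/4$.

Consider the event that $\zeta_{ij}=1$ and that $(i,j)$ is not observed. It has probability $\theta e^{-\lambda_0}\ge\theta/e$, and it is independent of $s_i$ and of the observations of all other entries. On this event, classifying $(i,j)$ correctly means guessing $s_i$. Summing over the entries, the Bayes risk of any estimator is at least
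$$\frac{nd\,\theta}{4e}=\frac{n\sqrt d}{32e\,h\sqrt{\lambda_0}} .$$
Some matrix in the support of the prior has at least this risk. ∎
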